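\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{The exact growth of the bias terms of regular random walks in the orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov reward approach requires bounds on the bias terms that are uniform in time. For random walks in the orthant with a linear reward, quadratic bounds are known under negative drift, and affine bounds have been found model by model. We determine the true order of the bias terms for a class of walks that we call regular. These walks are lazy and locally communicating, their fluid limit is stable, and near every face it is deterministic, Lipschitz and non-critical. In any dimension, the largest bias term within distance $N$ of the origin is of exact order $N^{3/2}\omega(N^{-1/2})$, where $\omega$ is the modulus of continuity of the fluid value functions.

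Thus a regular walk admits affine bounds if and only if these functions are uniformly Lipschitz, which always holds in dimension at most three. The growth exponents of regular walks fill exactly the interval $[1,3/2)$. Every exponent in $(1,3/2)$ is attained in an explicit family of networks of four queues. \\
\textbf{Keywords:} Markov reward approach, bias terms, Poisson equation, fluid limit, random walks in the orthant
\end{abstract}

\section{Introduction}

The Markov reward approach~\cite{vDP,vD} compares the stationary performance $\FF=\sum_n\pi(n)F(n)$ of a Markov chain $R$ with that of a perturbed chain whose stationary distribution $\bar\pi$ is known. Write $F^t(n)$ for the expected reward that $R$ collects in $t$ steps from $n$, and $P,\bar P$ for the two transition matrices. If
\[
\Big|\sum_{n'}\big(\bar P(n,n')-P(n,n')\big)\big(F^t(n')-F^t(n)\big)\Big|\le G(n)
\]
for all $n$ and $t$, then $\sum_n\bar\pi(n)F(n)$ is within $\sum_n\bar\pi(n)G(n)$ of $\FF$. The method therefore rests on estimates of the \emph{bias terms} $F^t(n')-F^t(n)$ for neighboring states, uniformly in $t$.

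For queueing networks such estimates are traditionally affine in $n$. They are found by hand~\cite{vD} or by linear programming~\cite{GBO,BG18}, and sometimes the search fails. Bai and Goseling~\cite{BG19} asked whether such failures come from the technique or from the bias terms themselves, and pointed out how little is known about the growth of these terms. They proved a quadratic upper bound for random walks with negative drift. Like the general bounds for Poisson's equation~\cite{GM,Mas}, it does not use that $n$ and $n'$ are neighbors. Recent complete certificates for average costs~\cite{BK} use the exact solution of Poisson's equation and do not describe its increments either. It is known that the fluid value function gives the leading, quadratic term of this solution~\cite{Meyn}, but that does not determine the size of its increments.

In this paper we identify the order of the bias terms. Let $\Delta(N)$ be the largest bias term, over all $t$ and all neighbors within distance $N$ of the origin. Let $\omega$ be the common modulus of continuity, on the unit ball, of the finite-horizon fluid value functions. For linear rewards and regular walks (Definition~\ref{def:regular}), our \emph{contributions} are:
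\begin{enumerate}
\item We prove the two-sided estimate
\[
\Delta(N)\asymp N^{3/2}\,\omega(N^{-1/2})
\]
in every dimension (Theorem~\ref{thm:main}). The same law holds for the increments of the solution of Poisson's equation. No monotonicity is assumed, and the fluid paths may cycle through the faces infinitely often.
\item We deduce that affine bounds exist if and only if the fluid value functions are uniformly Lipschitz. This is the case in dimension at most three, and under negative drift. Moreover, $\Delta(N)=O(N^\beta)$ always holds for some $\beta<3/2$ (Corollary~\ref{cor:main}).
\item For every $\beta\in(1,3/2)$ we give a regular network of four queues in which the bias terms of the total queue length satisfy $\Delta(N)\asymp N^\beta$ (Theorem~\ref{thm:example}). Hence affine bounds can fail inherently, even when every unit step has positive probability and the fluid limit is deterministic and continuous.
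\end{enumerate}

We consider walks whose transition probabilities are homogeneous outside strips along the boundary and in which neighboring states communicate locally. Regularity is then a qualitative condition on fluid limits. It involves no coupling, rate of convergence or gradient estimate. It excludes walks whose fluid limit is random, a phenomenon known as scattering (see~\cite{PS}), as well as walks that are critical or non-Lipschitz near a face.

Several ingredients come from earlier work. Induced chains and face velocities belong to the theory of Malyshev and Menshikov~\cite{FMM}, and the resulting dynamical systems in dimension four were studied in~\cite{IM}. Fluid paths that spiral along the boundary appear in~\cite{BE}. Our moment bound for hitting times follows the argument of Dai and Meyn~\cite{DM}. The plan of passing regularity from a scaling limit down to the unit scale is in the spirit of Avellaneda and Lin~\cite{AL}.

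Section~\ref{sec:model} introduces the model, and Section~\ref{sec:prelim} the bias terms and fluid limits. The main estimate is proved in Section~\ref{sec:bounds}. Section~\ref{sec:example} treats the network of four queues.

\section{Model description}\label{sec:model}

Let $R$ be a discrete-time random walk on $S=\{0,1,\dots\}^M$ with transition matrix $P$ and jumps in $\{-1,0,1\}^M$. Its trajectory is $(X_t)$. We write $[M]=\{1,\dots,M\}$ and $|x|=\sum_i|x_i|$. The following is assumed throughout.
\begin{itemize}
\item[(A1)] There is an integer $K\ge1$ such that $P(n,n+u)$ depends on $n$ only through $(\min\{n_i,K\})_{i\in[M]}$.
\item[(A2)] $P(n,n)>0$ for all $n$. Moreover, there is an $m$ such that $n'$ can be reached from $n$ in at most $m$ steps whenever $|n-n'|=1$.
\item[(A3)] The reward $F:S\to[0,\infty)$ is linear up to a bounded term: $F(n)-f\cdot n$ is bounded for some nonzero $f\in[0,\infty)^M$.
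\end{itemize}
Assumption (A1) covers all finite partitions of $S$ into boxes, and $K=1$ gives the face-homogeneous walks. The letters $C$ and $c$ denote positive constants that depend only on $R$ and $F$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The bias terms}

Let $F^t=\sum_{s<t}P^sF$. The bias terms are $D^t_u(n)=F^t(n+u)-F^t(n)$. Each of them is a sum of at most $M$ differences along unit steps, so we study
\[
\Delta(N)=\sup_{t\ge0}\,\max\big\{|F^t(n)-F^t(n')| : |n-n'|=1,\ |n|,|n'|\le N\big\}.
\]
Affine bounds on the bias terms exist precisely when $\Delta(N)=O(N)$. For the walks considered below, Poisson's equation $h-Ph=F-\FF$ has the solution
\[
h(n)=\E_n\sum_{s<\tau}\big(F(X_s)-\FF\big),
\]
where $\tau$ is the hitting time of the origin. We define $\Delta_\infty(N)$ like $\Delta(N)$, with $h$ in place of $F^t$.

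\subsection{Local walks and fluid limits}

For $B\subseteq[M]$, the \emph{local walk} $R^B$ lives on $S_B=\Z_+^B\times\Z^{[M]\setminus B}$. It jumps like $R$, with all coordinates outside $B$ treated as being at least $K$. Thus $R^{[M]}=R$, and each $R^B$ inherits (A2). The coordinates in $B$ form an irreducible Markov chain, the \emph{induced chain}.

When $B$ is fixed, $P$ and $X$ refer to $R^B$. We put $\rho(x)=\sum_{i\in B}x_i$, call $\{\rho=0\}$ the \emph{corner}, and let $\tau\ge0$ be its hitting time. The point $x^0$ is obtained from $x$ by setting the coordinates in $B$ to zero.

\begin{definition}[Fluid limit]
The walk $R^B$ has fluid limit $\varphi^B$ if, for all $t\ge0$ and $x\in[0,\infty)^B\times\R^{[M]\setminus B}$, we have $X_{\lfloor Nt\rfloor}/N\to\varphi^B_t(x)$ in probability whenever $N\to\infty$ and $X_0/N\to x$.
\end{definition}

Since all sequences of initial states are allowed and jumps are bounded, this convergence is uniform on compact sets of $(t,x)$, and $\varphi=\varphi^B$ is continuous. Each coordinate is $1$-Lipschitz in $t$. Furthermore, $\varphi$ commutes with translations along the corner, and
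\[
\varphi_{s+t}=\varphi_s\circ\varphi_t,\qquad \varphi_{\gamma t}(\gamma x)=\gamma\varphi_t(x)\quad(\gamma>0).
\]
In particular, $\varphi^B_t(x^0)=x^0+tv^B$ with $v^B=\varphi^B_1(0)$. As long as a coordinate $j\in B$ stays positive, a path of $\varphi^B$ is a path of $\varphi^{B\setminus\{j\}}$.

\begin{definition}[Regular random walk]\label{def:regular}
The fluid limit $\varphi^B$ is \emph{stable} if there is a $T$ such that $\rho(\varphi^B_t(x))=0$ for all $x$ and $t\ge T\rho(x)$. It is \emph{escaping} if $v^B_j>0$ for some $j\in B$. The walk $R$ is \emph{regular} if
\begin{enumerate}
\item every $R^B$ has a fluid limit, and that of $R$ is stable;
\item for $B\ne[M]$, the fluid limit $\varphi^B$ is stable or escaping, and
\[
|\varphi^B_t(x)-\varphi^B_t(y)|\le L|x-y|\quad\text{for all }t,x,y,
\]
with a constant $L\ge1$.
\end{enumerate}
\end{definition}

The fluid limit of $R$ itself is not required to be Lipschitz.

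Fluid paths are made of line segments. If $Z=\{i\in B:x_i=0\}$, the path from $x$ equals $x+tv^Z$ until a coordinate in $B\setminus Z$ vanishes. We call this segment a \emph{piece}. Once we know which coordinate vanishes, the duration and endpoint of the piece are linear in $x$.

\begin{lemma}\label{lem:select}
A continuous map on a convex set that agrees at each point with one of finitely many Lipschitz maps is Lipschitz. In particular, $\varphi^B$ is Lipschitz if the number of pieces of its paths is bounded.
\end{lemma}
\begin{proof}
Let $L'$ bound the Lipschitz constants. By continuity, each map that is selected at a point $y$ close enough to $x$ also gives the correct value at $x$. So the values at $x$ and $y$ differ by at most $L'|x-y|$, and this local estimate extends along segments. In the second statement, $\varphi^B_t(x)$ is one of finitely many linear functions of $(t,x)$.
\end{proof}

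\subsection{Stable corners}

Let $\GG_t$ be the class of functions with
\[
|g(x)-g(y)|\le|x-y|+\sqrt t\qquad\text{for all }x,y.
\]
Each $g\in\GG_t$ splits as $g_1+g_2$, where $g_1(x)=\inf_y\{g(y)+|x-y|\}$ is $1$-Lipschitz and $0\le g_2\le\sqrt t$. The same formula, with $g_2=0$ at new points, extends $g$ to a larger domain within the class $\GG_t$.

Suppose that $R^{B'}$ has a fluid limit for all $B'\subsetneq B$. Off the corner of $R^B$ some coordinate $j\in B$ is positive, and we can follow $\varphi^{B\setminus\{j\}}$. This defines a \emph{patched path} up to the time at which it reaches the corner. By the Markov property, the rescaled walk converges to it on every compact interval before that time.

\begin{lemma}\label{lem:stable}
In this situation, suppose that the patched path from each $x$ reaches the corner by time $T\rho(x)$. Then $R^B$ has a stable fluid limit, and $v^B$ is the mean jump under the stationary distribution of the induced chain. For $x,y\in S_B$ and $t\ge1$,
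\begin{align}
\E_x\tau^2&\le C\rho(x)^2,\label{eq:tau}\\
\E_x|X_t-x-tv^B|&\le C\sqrt t\qquad\text{if }\rho(x)=0,\label{eq:corner}\\
|P^tg(x)-P^tg(y)|&\le C\big(1+|x-y|+\rho(x)+\rho(y)\big)\qquad\text{if }g\in\GG_t.\label{eq:crudeS}
\end{align}
\end{lemma}
\begin{proof}
Let $r=\rho(x)$, and stop the walk at time $\lceil Tr\rceil$ or when $\rho\le r/2$, whichever comes first. By convergence to the patched paths and compactness, the stopped value of $\rho$ is at most $r/2$ with a probability that tends to one uniformly as $r\to\infty$. This value never exceeds $Cr$. Its $L^2$-norm is therefore at most $3r/4$ for $r\ge r_0$. Iterating and using Minkowski's inequality, we find that the hitting time of $\{\rho<r_0\}$ has $L^2$-norm at most $Cr$. From this finite set of states the induced chain reaches the corner in a bounded number of steps with probability bounded below. Repeated trials give~\eqref{eq:tau}.

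Successive visits to the corner now yield i.i.d.\ increments $(\tau_k,\xi_k)$ of time and position, with finite second moments. Put $v=\E\xi_1/\E\tau_1$, which is the stationary mean jump. If $\rho(x)=0$, then $X_t-x-tv$ differs by at most $C\max_{k\le t}\tau_k$ from a partial sum of at most $t$ of the centered variables $\xi_k-\tau_kv$. Doob's inequality and $\E\max_{k\le t}\tau_k\le(t\E\tau_1^2)^{1/2}$ give~\eqref{eq:corner} with $v$ in place of $v^B$. Together, \eqref{eq:tau} and~\eqref{eq:corner} show that the patched path, continued along the corner with velocity $v$, is the fluid limit.

For~\eqref{eq:crudeS}, split $g=g_1+g_2$. If $X$ starts at $x$, then $X'_s=X_{\tau+s}-X_\tau+x^0$ is a walk started at $x^0$, and $|X_t-X'_t|\le2M\tau+\rho(x)$. The walks from $x^0$ and $y^0$ are translates of each other. This proves~\eqref{eq:crudeS} for $g_1$.

For $g_2$ we need a total variation bound, and we may assume that $t$ is large. Let $k=\lfloor t/(4\E\tau_1)\rfloor$, and let $\Sigma$ be the sum of the first $\nu$ increments $(\tau_i,\xi_i)$, where $\nu$ is an independent binomial$(k,1/2)$ variable. Then $\Sigma$ is distributed as a lazy random walk after $k$ steps. By (A2), its steps generate the lattice $\Z\times\Z^{[M]\setminus B}$. Hence the laws of $\Sigma$ and $\Sigma+z$ are within $C|z|/\sqrt k$ in total variation. Indeed, if $z$ is a possible step, conditioning on all steps outside $\{0,z\}$ reduces this to the unit shift of a binomial law, and finitely many such $z$ generate the lattice (compare~\cite{Lin}).

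The first visit $(\tau,X_\tau)$ is at mean distance at most $C\rho(x)$ from $(0,x^0)$. So the space-time points $(\tau,X_\tau)+\Sigma$ of the walks from $x$ and $y$ can be made equal, except with probability $C(|x-y|+\rho(x)+\rho(y))/\sqrt t$. By the inequalities of Markov and Chebyshev, their time coordinates exceed $t$ with probability at most $C(1+\rho(x)+\rho(y))/t$. Outside these events the two walks can be made to agree at time $t$. Since $|g_2|\le\sqrt t$, this proves~\eqref{eq:crudeS}.
\end{proof}

\section{Bounds on the bias terms}\label{sec:bounds}

In this section $R$ is regular. In Section~\ref{ssec:local} we turn the qualitative assumptions on the local walks into sharp estimates. We use these in Section~\ref{ssec:main} to find the order of the bias terms, and draw consequences in Section~\ref{ssec:cor}.

\subsection{Estimates for the local walks}\label{ssec:local}

Our aim is to show that every $R^B$ with $B\neq[M]$ satisfies, for all $t\ge0$,
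\begin{align}
\E_n|X_t-\varphi_t(n)|&\le C\sqrt t\qquad\text{for }n\in S_B,\label{eq:F}\\
\Lip(P^tg)&\le C\qquad\quad\ \text{for }g\in\GG_t.\label{eq:G}
\end{align}
The second estimate says that $t$ steps of the walk remove all roughness below the scale $\sqrt t$.

Let $r_1=8MK$. Define the block length $b(n)=\lfloor\rho(n)/(4M)\rfloor$ if $\rho(n)\ge r_1$, and $b(n)=1$ otherwise. Then $b(n)\asymp1+\rho(n)$. The \emph{blocks} of a trajectory start at the times $T_0=0$ and $T_{k+1}=T_k+b(X_{T_k})$. During a block with $\rho(X_{T_k})\ge r_1$, the value of $\rho$ changes by at most a quarter. In particular, if $\tau$ is finite it is one of the times $T_k$.

\begin{lemma}\label{lem:block}
Let $B\subseteq[M]$, and suppose that $R^{B\setminus\{j\}}$ satisfies~\eqref{eq:F} and~\eqref{eq:G} for every $j\in B$. Let $\rho(n)\ge r_1$, $s\le b(n)$ and $|n-n'|=1$. Then $\E_n|X_s-\varphi_s(n)|\le C\sqrt s$. Moreover, if
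\[
|g(x)-g(y)|\le A\big(|x-y|+\sqrt s\big)
\]
for all $x,y$ within distance $Ms+1$ of $n$, then $|P^sg(n)-P^sg(n')|\le CA$.
\end{lemma}
\begin{proof}
Choose $j\in B$ with $n_j\ge\rho(n)/M$. Starting from $n$ or $n'$, coordinate $j$ stays at least $K$ for $s$ steps. During this time the walk and its fluid limit are those of $R^{B\setminus\{j\}}$. Apply~\eqref{eq:F}, and apply~\eqref{eq:G} to an extension of $g/A$.
\end{proof}

The next lemma is the counterpart of Lemma~\ref{lem:stable} for an escaping corner. Suppose that $v=v^B$ has $v_j>0$ for some $j\in B$, and put $\theta=v_j/(8L)$. Call a state $z$ \emph{$\ell$-good} if $\sum_{i\in B}|z_i-\ell v_i|\le\theta\ell$. For $q\ge K$, let $\Lambda_q$ be the supremum of the times $s$ with $X_{s,j}<q$, or $0$ if there are none.

\begin{lemma}\label{lem:escape}
In this setting, suppose that $B\neq[M]$ and that $R^{B\setminus\{j\}}$ satisfies~\eqref{eq:F} and~\eqref{eq:G}. Then $\E_x\Lambda_q\le C(q+\rho(x))$ for all $x$ and $q$. There is also an $\ell_0$ such that $\E_z\Lambda_K\le C$ whenever $z$ is $\ell$-good for some $\ell\ge\ell_0$.
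\end{lemma}
\begin{proof}
Let tildes refer to $R^{B\setminus\{j\}}$, and let $z$ be $\ell$-good. We have $\tilde\varphi_s(\ell v)=(\ell+s)v$, because coordinate $j$ is positive along this path. By the Lipschitz property, the $j$-th coordinate of $\tilde\varphi_s(z)$ is at least $\frac78v_j(\ell+s)$. By~\eqref{eq:F}, it differs from $\E_z\tilde X_{s,j}$ by at most $C\sqrt s$. By~\eqref{eq:G}, the Doob martingale of $\tilde X_{s,j}$ has bounded increments.

Let $\zeta$ be the first time $s$ with $X_{s,j}<v_j(\ell+s)/2$. If $\ell\ge\ell_0$ with $\ell_0$ large, then $X$ moves like $\tilde X$ up to time $\zeta$, and Azuma's inequality gives
\begin{equation}\label{eq:zeta}
\PP_z(\zeta=s)\le e^{-c(\ell+s)}.
\end{equation}

Fix $T=\max\{2L/\theta,2/v_j,1\}$ and a truncation level $H$. Put
\[
\mu(r)=\sup_{\rho(x)\le r}\E_x\min\{\Lambda_q,H\},\qquad \Theta=\sup_{r\ge\max\{q,r_2\}}\frac{\mu(r)}r<\infty,
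\]
where $r_2$ will be a large constant. Start from $x$ with $\rho(x)\le r$, where $r\ge\max\{q,r_2\}$, and let $\ell=\lceil Tr\rceil$. Then
\begin{equation}\label{eq:good}
|\varphi_\ell(x)-x^0-\ell v|\le Lr\le\theta\ell/2 .
\end{equation}
So $X_\ell$ is $\ell$-good, except with a probability at most $\varepsilon(r)$, where $\varepsilon(r)\to0$ as $r\to\infty$. If it is good and the subsequent $\zeta$ is infinite, then $\Lambda_q\le\ell$. Otherwise we restart at time $\ell$ or $\ell+\zeta$. At time $\ell+s$ we have $\rho\le(M+1)(\ell+s)$, and hence
\[
\mu(r)\le\ell+\varepsilon(r)\Theta(M+1)\ell+\sum_{s\ge0}e^{-c(\ell+s)}\big(s+\Theta(M+1)(\ell+s)\big).
\]
For $r_2$ large, independently of $q$ and $H$, the right side is at most $Cr+\Theta r/2$. Thus $\Theta\le2C$, and letting $H\to\infty$ proves the first claim. The second follows by restarting at $\zeta$ and using~\eqref{eq:zeta} and the first claim.
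\end{proof}

\begin{lemma}\label{lem:local}
Every $R^B$ with $B\ne[M]$ satisfies~\eqref{eq:F} and~\eqref{eq:G}.
\end{lemma}
\begin{proof}
We use induction on the size of $B$, so Lemmas~\ref{lem:block} and~\ref{lem:escape} are available. The case $B=\emptyset$ is stable with $\rho=0$, and neither lemma is needed for it. Let $t\ge1$. Put $\tau'=\tau$ in the stable case and $\tau'=\infty$ in the escaping case.

\emph{Step 1: proof of~\eqref{eq:F}.} For every initial state and $q\ge1$,
\begin{equation}\label{eq:green}
\E\,\#\{s<\tau':\rho(X_s)\le q\}\le Cq .
\end{equation}
To see this, restart at the first such $s$, and use~\eqref{eq:tau} or Lemma~\ref{lem:escape} for $\Lambda_{q+K}$. A block that starts with $1+\rho\in[q,2q)$ spends at least $cq$ steps in $\{\rho\le3q\}$. By~\eqref{eq:green}, the expected number of such blocks before $\tau'$ is at most $C$.

If $t\le b(n)$, then~\eqref{eq:F} follows from Lemma~\ref{lem:block}, or trivially if $t=1$. Otherwise $\rho(n)\le Ct$, so that $\rho\le Ct$ up to time $t$. Let $\sigma=\min\{t,\tau'\}$, and follow $\varphi_{t-s}(X_s)$ along the times $s=\min\{T_k,\sigma\}$. By the semigroup property, the Lipschitz bound and Lemma~\ref{lem:block}, its increment over block $k$ has conditional mean norm at most $C(1+\rho(X_{T_k}))^{1/2}$. Grouping the blocks by dyadic levels gives
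\[
\E_n|\varphi_{t-\sigma}(X_\sigma)-\varphi_t(n)|\le C\sum_{i\ge0:\,2^i\le Ct}2^{i/2}\le C\sqrt t .
\]
In the escaping case $\sigma=t$, and we are done. In the stable case, \eqref{eq:corner} covers the time from $\sigma$ to $t$.

\emph{Step 2: a rough form of~\eqref{eq:G}.} We claim that there are a function $\Gamma\ge1$ and a constant $T'$ such that
\begin{align}
|P^{t'}g(x)-P^{t'}g(y)|&\le C\big(|x-y|+\Gamma(x)+\Gamma(y)\big),\label{eq:rough}\\
\E_x\Gamma(X_\ell)&\le C\sqrt\ell,\label{eq:Gamma}
\end{align}
whenever $g\in\GG_t$, $t/2\le t'\le t$ and $\ell\ge T'(1+\rho(x))$.

In the stable case take $\Gamma=1+\rho$. Then~\eqref{eq:rough} follows from~\eqref{eq:crudeS}. Since $\varphi_\ell(x)$ lies on the corner, \eqref{eq:Gamma} follows from Step~1.

In the escaping case take $\Gamma(x)=1+\E_x\Lambda_K$. By~\eqref{eq:good}, Step~1 and Markov's inequality, $X_\ell$ fails to be $\ell$-good with probability at most $C/\sqrt\ell$. By Lemma~\ref{lem:escape}, $\Gamma(X_\ell)\le C$ if $X_\ell$ is good, and $\Gamma(X_\ell)\le C\ell$ always. This gives~\eqref{eq:Gamma}.

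Next, let $\tilde P$ be the transition matrix of $R^{B\setminus\{j\}}$, and extend $g$ to its state space. By the induction hypothesis, $\Lip(\tilde P^kg)\le C\sqrt{t/(k+1)}$ for $0\le k\le t$. We have
\[
P^{t'}g-\tilde P^{t'}g=\sum_{s<t'}P^s(P-\tilde P)\tilde P^{t'-s-1}g,
\]
and the rows of $P$ and $\tilde P$ agree where $x_j\ge K$. Therefore
\[
|P^{t'}g(x)-\tilde P^{t'}g(x)|\le C\,\E_x\sum_{s<t',\,s\le\Lambda_K}\sqrt{\frac t{t'-s}}\le C\,\Gamma(x).
\]
The last inequality holds because the terms increase in $s$ and their average over $s<t'$ is bounded. Since $\Lip(\tilde P^{t'}g)\le C$, we obtain~\eqref{eq:rough}.

\emph{Step 3: proof of~\eqref{eq:G}.} Let $g\in\GG_t$, $|n-n'|=1$ and $r=1+\rho(n)$. Put $s=\min\{t,b(n)\}$ if $\rho(n)\ge r_1$, and $s=0$ otherwise. We show that $u=P^{t-s}g$ satisfies
\begin{equation}\label{eq:meso}
|u(x)-u(y)|\le C\big(|x-y|+\sqrt{\min\{t,r\}}\big)
\end{equation}
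for $x,y$ within distance $Ms+1$ of $n$. At these states $1+\rho\le3r$. Let $X,Y$ be independent walks from $x,y$. By Step~1,
\[
\E|X_k-Y_k|\le L|x-y|+C\sqrt k\qquad\text{for all }k.
\]
Let $\ell=\lceil3T'r\rceil$. If $t\le2(\ell+s)$, then $t\le Cr$, and~\eqref{eq:meso} follows by taking $k=t-s$. Otherwise $u=P^\ell(P^{t'}g)$ with $t'=t-s-\ell\ge t/2$. Then~\eqref{eq:rough} and~\eqref{eq:Gamma} give
\[
|u(x)-u(y)|\le C\,\E\big[|X_\ell-Y_\ell|+\Gamma(X_\ell)+\Gamma(Y_\ell)\big]\le C\big(|x-y|+\sqrt\ell\big),
\]
which is again~\eqref{eq:meso}.

If $\rho(n)<r_1$, then~\eqref{eq:meso} directly bounds $|P^tg(n)-P^tg(n')|$ by a constant. If $\rho(n)\ge r_1$, then $\min\{t,r\}\le Cs$, and Lemma~\ref{lem:block} applied to $u$ gives the same conclusion. Summing along lattice paths proves~\eqref{eq:G}.
\end{proof}

\subsection{The order of the bias terms}\label{ssec:main}

From now on $B=[M]$, so that $\rho(x)=|x|$ and $\varphi$ is the fluid limit of $R$. The fluid value functions and their modulus of continuity are
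\[
J_t(x)=\int_0^tf\cdot\varphi_s(x)\,ds,\qquad
\omega(\delta)=\sup_{t\ge0}\ \sup_{\substack{|x|,|y|\le1\\|x-y|\le\delta}}|J_t(x)-J_t(y)|,
\]
with $x,y\in[0,\infty)^M$. Let $\omega_\infty$ be the corresponding modulus of $J_\infty$ alone. By stability, $J_t(x)\le C|x|^2$.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A3) hold and that $R$ is regular. Then, for all sufficiently large $N$,
\[
\Delta(N)\asymp N^{3/2}\,\omega(N^{-1/2}),\qquad \Delta_\infty(N)\asymp N^{3/2}\,\omega_\infty(N^{-1/2}).
\]
\end{theorem}
\begin{proof}
We begin with some preparations. Subdividing a segment shows that
\begin{equation}\label{eq:sub}
\omega(\gamma\delta)\le(1+\gamma)\,\omega(\delta)\qquad(\gamma,\delta>0).
\end{equation}
Put $\WW(r)=r^2\omega(r^{-1/2})$ for $r\ge1$. As $\omega(1)>0$, \eqref{eq:sub} gives $\WW(r)\ge cr^{3/2}$. From $J_{\gamma t}(\gamma x)=\gamma^2J_t(x)$ and~\eqref{eq:sub}, we get
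\begin{equation}\label{eq:Jmod}
|J_t(x)-J_t(y)|\le C\,\WW(r)\Big(1+\frac{|x-y|}{\sqrt r}\Big)\qquad\text{if }|x|,|y|\le Cr .
\end{equation}

By~\eqref{eq:tau}, $R$ is positive recurrent and $\FF<\infty$. Since $P^s(0,n)\le\pi(n)/\pi(0)$, the sequence $P^sF(0)$ is bounded. Put $H_t(n)=F^t(n)-F^t(0)$. For a stopping time $\sigma\le t$, the Markov property then gives
\begin{equation}\label{eq:dyn}
H_t(n)=\E_n\Big[\sum_{s<\sigma}F(X_s)+H_{t-\sigma}(X_\sigma)\Big]+O(\E_n\sigma).
\end{equation}
Finally, let $r=1+|n|$ and $b\le b(n)$. Lemmas~\ref{lem:block} and~\ref{lem:local} give
\begin{equation}\label{eq:oneblock}
\E_n|X_b-\varphi_b(n)|\le C\sqrt r,\qquad |F^b(n)-J_b(n)|\le Cr^{3/2}.
\end{equation}
For $|n|<r_1$ both bounds are trivial.

\emph{Upper bound.} We first compare $H_t$ with $J_t$ along the random walk. Since $J_t(n)=J_b(n)+J_{t-b}(\varphi_b(n))$, the estimates~\eqref{eq:Jmod} and~\eqref{eq:oneblock} show that
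\[
|J_t(n)-F^b(n)-P^bJ_{t-b}(n)|\le C\,\WW(1+|n|)\qquad\text{if }b\le\min\{t,b(n)\}.
\]
Sum this over the blocks up to $\sigma=\min\{t,\tau\}$. Both $J_{t-\sigma}(X_\sigma)$ and $H_{t-\sigma}(X_\sigma)$ vanish. With $r_k'=1+|X_{T_k}|$, \eqref{eq:dyn} yields
\[
|H_t(n)-J_t(n)|\le C\,\E_n\tau+C\,\E_n\sum_{k:\,T_k<\tau}\WW(r'_k).
\]
Let $|n|\le N$ with $N\ge1$. By~\eqref{eq:sub}, $r\,\omega(r^{-1/2})\le2(N+r)\,\omega(N^{-1/2})$ for all $r\ge1$. Before time $\tau$ we have $r'_k\le C(N+\tau)$, and $\sum_kr'_k\le C\tau$. The last sum in the display is thus at most $C\tau(N+\tau)\,\omega(N^{-1/2})$. By~\eqref{eq:tau},
\begin{equation}\label{eq:HJ}
|H_t(n)-J_t(n)|\le C\,\WW(N)\qquad\text{for all $t$ and }|n|\le N .
\end{equation}

Now let $|n-n'|=1$, $|n|\ge r_1$, $r=1+|n|$ and $b=b(n)$. Lemma~\ref{lem:block} gives $|P^sF(n)-P^sF(n')|\le C$ for $s\le b$. Hence $|F^t(n)-F^t(n')|\le Cr$ for $t\le b$. For $t>b$ we use $F^t=F^b+P^bF^{t-b}$. By~\eqref{eq:Jmod} and~\eqref{eq:HJ},
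\[
|F^{t-b}(x)-F^{t-b}(y)|\le\frac{C\,\WW(r)}{\sqrt r}\big(|x-y|+\sqrt b\big)\qquad\text{if }|x|,|y|\le2r .
\]
Applying Lemma~\ref{lem:block} once more, we find that for all $t$,
\[
|F^t(n)-F^t(n')|\le Cr+C\,\WW(r)/\sqrt r\le Cr^{3/2}\omega(r^{-1/2}).
\]
For $|n|<r_1$ this follows directly from~\eqref{eq:HJ}. By~\eqref{eq:sub}, the right side is at most $CN^{3/2}\omega(N^{-1/2})$ when $|n|\le N$.

\emph{Lower bound.} Choose $i$ with $f_i>0$. For $n=\lfloor N\rfloor e_i$ and $t\ge N/2$, \eqref{eq:dyn} with $\sigma=\min\{t,\tau\}$ gives $H_t(n)\ge cN^2-CN$. Thus $\Delta(N)\ge cN$ for large $N$.

This time we compare $H_t$ with $J_t$ along the fluid path. Let $x$ be a real point with $|x|\le N$, and let $t$ be an integer. Starting from $t_0=0$, put
\[
x_k=\varphi_{t_k}(x),\qquad n_k=\lfloor x_k\rfloor,\qquad t_{k+1}=\min\{t,\,t_k+b(n_k)\},
\]
and stop when $t_k=t$ or $|n_k|<r_1$. By stability, $|x_k|\le CN$. Also, at most $C$ indices have $|n_k|\in[q,2q)$ for any $q\ge1$, because each full step at this level takes time at least $cq$ and the origin is reached within time $Cq$. Hence $\sum_k|n_k|^{1/2}\le C\sqrt N$.

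During step $k$, the fluid paths from $x_k$ and $n_k$ follow the same Lipschitz local fluid limit, so they stay within a constant of each other. By~\eqref{eq:oneblock}, the walk from $n_k$ ends the step at mean distance at most $C|n_k|^{1/2}$ from $n_{k+1}$. On the ball of radius $CN$, each $H_s$ is Lipschitz with constant $\Delta(CN)$. Writing $d_k=H_{t-t_k}(n_k)-J_{t-t_k}(x_k)$, we obtain from~\eqref{eq:dyn} and~\eqref{eq:oneblock} that
\[
|d_k-d_{k+1}|\le C|n_k|^{1/2}\big(N+\Delta(CN)\big).
\]
The last $d_k$ is bounded by a constant. Summing over $k$ gives
\[
|H_t(\lfloor x\rfloor)-J_t(x)|\le C\sqrt N\,\Delta(CN).
\]
It follows that $|J_t(x)-J_t(y)|\le C\sqrt N\Delta(CN)$ whenever $|x|,|y|\le N$ and $|x-y|\le\sqrt N$. Rounding a real $t$ costs only $O(N)$. By homogeneity,
\[
N^2\omega(N^{-1/2})\le C\sqrt N\,\Delta(CN).
\]
Replacing $N$ by $N/C$ and using that $\omega$ is non-decreasing completes the proof of the first statement.

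For the second statement, put $H_\infty=h$. Then~\eqref{eq:dyn} holds for $t=\infty$, both for bounded $\sigma$ and for $\sigma=\tau$, and $h=F^b+P^bh-b\FF$. The argument above with $t=\infty$ involves only $h$ and $J_\infty$, so it applies with $\Delta_\infty$ and $\omega_\infty$ in place of $\Delta$ and $\omega$.
\end{proof}

\subsection{Affine and subquadratic bounds}\label{ssec:cor}

Recall from~\cite{BG19} that $R$ has negative drift if, for some $\varepsilon>0$, the mean jump of each coordinate is at most $-\varepsilon$ wherever that coordinate is positive.

\begin{corollary}\label{cor:main}
Suppose that (A1)--(A3) hold.
\begin{enumerate}
\item Let $R$ be regular and $0<\eta\le1$. Then $\Delta(N)=O(N^{(3-\eta)/2})$ if and only if $\omega(\delta)=O(\delta^\eta)$. In particular, affine bounds on the bias terms exist if and only if the functions $J_t$ are uniformly Lipschitz on the unit ball.
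\item If $R$ is regular, there is a $\beta<3/2$ such that $cN\le\Delta(N)\le CN^\beta$ for large $N$.
\item If $R$ is regular and $M\le3$, then $\Delta(N)\asymp N$.
\item If $R$ has negative drift, then $R$ is regular and $\Delta(N)\asymp N$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part~1 and the lower bound in part~2 are immediate from Theorem~\ref{thm:main} and~\eqref{eq:sub}.

For the upper bound in part~2, let $|x|,|y|\le1$ and $|x-y|\le\delta$. Follow the path of $x$ in steps of duration $|x_k|/(4M)$, where $x_k$ is the current point, until $|x_k|\le\theta$. As in the previous proof, this takes at most $C\log(2/\theta)$ steps. While the paths of $x$ and $y$ are within $\theta/(4M)$ at the start of a step, they follow the same local fluid limit during that step, and their distance grows by a factor at most $L$. So for some $\kappa\ge0$ the distance stays below $C\delta\theta^{-\kappa}$, provided that this is at most $\theta/(4M)$. For $\theta=\delta^{1/(\kappa+2)}$ and small $\delta$ this condition holds, and the distance is at most $C\theta^2$. Afterwards both paths collect a reward of at most $C\theta^2$. Hence $\omega(\delta)\le C\delta^{2/(\kappa+2)}$.

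For parts~3 and~4 it suffices to show that $\varphi$ is Lipschitz, since then $\omega(\delta)\le C\delta$ by stability.

Let $M=3$. If a piece ends with exactly one zero coordinate $i$, it ran through the interior, so $v^\emptyset_i<0$. The next piece then keeps coordinate $i$ at zero. Thus every path is on a coordinate axis after at most two pieces, and this is also clear for $M\le2$. The map $(s,t)\mapsto\varphi_t(se_i)=s\varphi_{t/s}(e_i)$ is Lipschitz, because $\varphi_t(e_i)$ is Lipschitz in $t$ and vanishes for large $t$. Lemma~\ref{lem:select} now proves part~3.

Under negative drift we use induction on the size of $B$. Along a patched path, a coordinate in $B$ decreases at rate at least $\varepsilon$ while it is positive, and so it cannot leave zero. By Lemma~\ref{lem:stable}, $R^B$ has a stable fluid limit. Its paths have at most $M+1$ pieces, so it is Lipschitz by Lemma~\ref{lem:select}. This includes $B=[M]$.
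\end{proof}

\section{A network of four queues with fractional growth}\label{sec:example}

We now show that all exponents left open by Corollary~\ref{cor:main} occur, in the smallest dimension that it allows.

\subsection{The random walk}

Consider four queues on a ring, with indices modulo $4$. Each has service rate $1$ and arrival rate $1/5$. Queue $j$ is \emph{fed} at the additional rate $1+a$ when queue $j+1$ is empty and queues $j+2$ and $j+3$ are not. Here $0<a<2$. At most one queue is fed at a time, and uniformization with constant $8$ gives
\begin{align*}
P(n,n-e_j)&=\tfrac18\,\one(n_j>0),\\
P(n,n+e_j)&=\tfrac1{40}+\tfrac{1+a}8\,\one(n_{j+1}=0,\ n_{j+2}>0,\ n_{j+3}>0),
\end{align*}
with the remaining probability on $P(n,n)$. This walk satisfies (A1) with $K=1$ and (A2) with $m=1$. We measure fluid time in units of ten steps, which only multiplies $J_t$ and $\omega$ by a constant.

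\begin{lemma}\label{lem:example}
This walk is regular. With $w=(4-a)/5$ and some $w'>0$, its fluid velocities are as follows. Coordinates that are not listed stay at zero.
\begin{center}
\begin{tabular}{ll}
zero coordinates & velocity\\ \hline
none & $\dot x_j=-1$ for all $j$\\
$\{i\}$ or $\{i-1,i\}$ & $\dot x_{i-1}=a$, \ $\dot x_{i+1}=\dot x_{i+2}=-1$\\
$\{i,i+2\}$ & $\dot x_{i-1}=\dot x_{i+1}=-w$\\
all but $j$ & $\dot x_j=-w'$
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
We go through the local walks. The case $B=\emptyset$ is the law of large numbers.

For $B=\{i\}$, queue $i$ is an $M/M/1$ queue with load $1/5$. Lemma~\ref{lem:stable} applies, and on the corner queue $i-1$ is fed a fraction $4/5$ of the time. For $B=\{i,i+2\}$, the induced chain is the uniformization of two independent such queues. Lemma~\ref{lem:stable} applies again, and each of the other two queues is fed a fraction $4/25$ of the time. This gives the stated velocities.

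For $B=\{i-1,i\}$, queue $i$ is still an $M/M/1$ queue. The net input of queue $i-1$ therefore obeys a functional law of large numbers, with slope $-1$ while $x_i>0$ and slope $a$ afterwards. Queue $i-1$ is the one-dimensional reflection of this input, so its length and idle time also converge. No idle time accumulates in the limit once $x_i=0$. Queue $i+2$ is fed when $n_{i-1}=0<n_i$, so its feeding time has the same limit as this idle time. Queue $i+1$ is never fed. Hence the fluid limit exists, and it is escaping with $v^B=v^{\{i\}}$.

For three coordinates we may take $B=\{1,2,3\}$. Along a patched path, $x_3$ first decreases to zero at rate $1$ and stays there. Then $x_1$ decreases to zero at rate $1$, and finally $x_2$ does so at rate $w$. So Lemma~\ref{lem:stable} applies. Queue $4$ is fed only when $n_3>0$, which has stationary probability $1/5$. Thus $w'\ge(3-a)/4$.

In all these cases the number of pieces is bounded, so the fluid limits are Lipschitz by Lemma~\ref{lem:select}. For $B=[4]$, the table shows that $|x|$ decreases at rate at least $\min\{2-a,2w,w'\}>0$ along every patched path. A last application of Lemma~\ref{lem:stable} shows that $R$ has a stable fluid limit.
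\end{proof}

\subsection{The bias terms of the total queue length}

\begin{theorem}\label{thm:example}
Consider the walk above with $F(n)=|n|$, and let $\lambda\in(0,1)$ solve $\lambda(1+\lambda)=a$. If $0<a<1$, then $\Delta(N)\asymp N$. If $1<a<2$, then for large $N$,
\[
\Delta(N)\asymp\Delta_\infty(N)\asymp N^{\beta},\qquad \beta=\frac32-\frac{\log(1/\lambda)}{\log(1+1/\lambda)} .
\]
As $a$ runs through $(1,2)$, the exponent $\beta$ runs through $(1,3/2)$.
\end{theorem}
\begin{proof}
Put $\kappa=\log(1+\lambda)/\log(1/\lambda)$ and $\eta=2/(1+\kappa)$. Then $\beta=(3-\eta)/2$, and $\kappa$ increases continuously from $1$ to $\infty$ as $a$ goes from $1$ to $2$. This proves the last sentence. By Theorem~\ref{thm:main} and $\omega_\infty\le\omega$, it remains to show that $\omega(\delta)\le C\delta$ for $a<1$, and that
\[
c\delta^\eta\le\omega_\infty(\delta)\quad\text{and}\quad\omega(\delta)\le C\delta^\eta\qquad\text{for }a>1\text{ and small }\delta .
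\]

\emph{The fluid paths.} Write $z=(p,q)$ for a state with $x_{i-1}=x_i=0$, $x_{i+1}=p$ and $x_{i+2}=q$. If $0<p<q$, the next piece has duration $p$. It ends in a state of the same form, with $i+1$ in place of $i$ and with
\[
Az=(q-p,\ ap)
\]
in place of $z$. We call this piece a \emph{turn}. In all other cases the path reaches the origin within three pieces, by Lemma~\ref{lem:example}. A general path thus consists of at most two initial pieces, a sequence of turns, and at most three final pieces.

The matrix $A$ has the eigenvalues $\lambda$ and $-(1+\lambda)$, with eigenvectors
\[
z^*=(1,1+\lambda)\qquad\text{and}\qquad z^-=(1,-\lambda).
\]
Each turn multiplies $\lambda p+q$ by $\lambda$.

\emph{Upper bound.} Let $|x|\le1$, and suppose that by time $s$ the path has completed $l$ turns and has not reached the origin. Then $|\varphi_s(x)|\le C\lambda^l$. Given the sequence of pieces, their endpoints and the sum of their durations are linear in $x$, with norms at most $C(1+\lambda)^l$. So $\varphi_s(x)$ is given by a linear map of $(s,x)$ with norm at most
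\[
C(1+\lambda)^l=C\lambda^{-\kappa l}\le C|\varphi_s(x)|^{-\kappa}.
\]
For $0<\theta<1$, only finitely many of these maps occur where $|\varphi_s(x)|>\theta$. Since $\varphi_s$ is continuous, it is piecewise affine along segments in that region, with derivative bounded by $C|\varphi_s|^{-\kappa}$.

Let $\chi$ be the continuous function that vanishes on $[0,\theta]$, equals the identity on $[2\theta,\infty)$, and is affine in between. Put $J^\theta_t(x)=\int_0^t\chi(|\varphi_s(x)|)\,ds$. Since $|\varphi_s(x)|$ decreases at rate at least $c$ until it vanishes, $|J_t-J^\theta_t|\le C\theta^2$. For the same reason, integrating the derivative bound over time and along the segment from $x$ to $y$ gives
\[
|J^\theta_t(x)-J^\theta_t(y)|\le C|x-y|\int_\theta^1r^{-\kappa}\,dr .
\]
If $a<1$, then $\kappa<1$, and letting $\theta\to0$ gives $\omega(\delta)\le C\delta$. If $a>1$, we get $\omega(\delta)\le C(\delta\theta^{1-\kappa}+\theta^2)$. The choice $\theta=\delta^{1/(1+\kappa)}$ gives $\omega(\delta)\le C\delta^\eta$.

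\emph{Lower bound.} Let $a>1$. The path from $z^*$ turns forever, and during turns $|x|$ decreases at rate $2-a$. So $J_\infty(z^*)=|z^*|^2/(2(2-a))$.

Put $\gamma=\lambda/(1+\lambda)$. For $\alpha\in(\gamma,1)$, let $z_k=z^*+\alpha(-\gamma)^kz^-$. Then
\[
A^lz_k=\lambda^l\big(z^*+\alpha(-\gamma)^{k-l}z^-\big).
\]
The point $z^*+\xi z^-$ has $p=1+\xi$ and $q-p=(1+\lambda)(\gamma-\xi)$. Hence $A^lz_k$ has $0<p<q$ for $l<k$, and $p>q>0$ for $l=k$. The path from $z_k$ therefore makes exactly $k$ turns. One more piece, along which $|x|$ still decreases at rate $2-a$, takes it to a state with two opposite positive coordinates $\lambda^ky_1$ and $\lambda^ky_2$, where
\[
y_1=(1+\lambda)(\alpha-\gamma),\qquad y_2=a(1+\lambda-\lambda\alpha).
\]
For $\alpha$ close to $\gamma$ we have $y_1<y_2$. The last two rows of the table then give
\[
J_\infty(z_k)=\frac{|z_k|^2}{2(2-a)}+\lambda^{2k}\Psi,\qquad
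\Psi=\frac{y_1y_2}{w}+\frac{(y_2-y_1)^2}{2w'}-\frac{(y_1+y_2)^2}{2(2-a)} .
\]
As a quadratic form in $(y_1,y_2)$, $\Psi$ vanishes identically only if $2w=w'=2-a$. This is impossible, since $2w=2-a$ forces $a=2/3$. The ratio $y_1/y_2$ fills an interval as $\alpha$ varies, so we can fix $\alpha$ with $\Psi\ne0$.

We have $|z_k-z^*|\asymp\gamma^k$, and $\gamma<\lambda^2$ because $a>1$. For large $k$ it follows that
\[
|J_\infty(z_k)-J_\infty(z^*)|\ge|\Psi|\lambda^{2k}-C\gamma^k\ge c\lambda^{2k}=c\,\gamma^{k\eta}.
\]
Scaling into the unit ball and using that $\omega_\infty$ is non-decreasing, we conclude that $\omega_\infty(\delta)\ge c\delta^\eta$ for all small $\delta$.
\end{proof}

For instance, $a=3/2$ gives $\beta\approx1.255$. For every $a\in(1,2)$, a linear program that certifies component-wise affine bounds on all bias terms of this network must be infeasible, whichever finite partition and recursion it uses.

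\section{Conclusions}

For regular random walks in the orthant with a linear reward, the fluid model determines the size of the bias terms up to a constant factor. The walk smooths the fluid value function over distances of order $\sqrt N$, and the largest bias term is the steepest slope that remains. The possible growth exponents form exactly the interval $[1,3/2)$, and dimension four is the first in which an exponent other than $1$ appears. In the example, this is caused by a fluid path that spirals into the origin while nearby paths separate from it faster than it shrinks.

The constants in our estimates are not explicit. We have not treated walks with random fluid limits, walks that are critical or non-Lipschitz near a face, partitions with slanted boundaries, or rewards whose slope depends on the component. On the computational side, the results suggest including fractional powers of the queue lengths among the bounding functions of the Markov reward approach.

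\end{document}
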